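\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\SG}{\mathcal{S}_G}
\newcommand{\sh}{\widehat{s}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{Card}

\begin{document}
\title{Resampling penalization for large collections of models, and the price of an unknown Gaussian noise}
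\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-design regression with a Gaussian noise whose covariance is only known to be invariant under a given compact group. This covers independent errors with arbitrary variances, clustered errors and stationary errors on a circle. For every finite collection of linear models, arranged in nested layers, we determine up to absolute factors how much the Birg\'e--Massart oracle inequality must deteriorate. The answer is an interpolation index of the collection. No estimator does better, and a resampling penalty attains it. We then turn to histograms with independent errors of arbitrary unknown variances. For change-points with Gaussian errors and segments of at least two points, a penalized estimator computable in quadratic time pays, for each segment, a constant times $\ln n$ times the largest variance on that segment. No estimator can do so when one-point segments are allowed. A similar bound holds for partitions of bounded-degree graphs into cells without isolated points, under a small-ball condition on the errors and with one more logarithm for unbounded sub-Gaussian errors.
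\end{abstract}

\section{Introduction}
Variable selection, change-point detection and regression trees require a choice among exponentially many models. When the noise is Gaussian and white, with a known variance $\sigma^2$, the theory of Birg\'e and Massart \cite{BM01} handles all these problems at once. A penalized least-squares estimator realizes the best trade-off between the bias of a model and $\sigma^2$ times its complexity, which adds to the dimension the logarithm of the number of competing models.

Much less is known when the noise has to be learned from the data. An unknown constant variance is treated by Baraud, Giraud and Huet \cite{BGH09}, and Verzelen \cite{V12} shows that it has a real cost in ultra-high dimension. For heteroscedastic data, Gendre \cite{G08} uses two replicates and a known bound on the ratio of the variances. Spokoiny and Willrich \cite{SW19} treat ordered families, using a presmoothing of the signal. Belloni et al.\ \cite{BCCH12} calibrate the Lasso under asymptotic conditions on the design and the errors. Pein, Sieling and Munk \cite{PSM17} detect change-points when the variance changes only where the mean does. For dependent errors, the penalties of \cite{CDM21,CDM26} involve the covariance and are calibrated heuristically in practice.

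Resampling penalties were introduced by Arlot \cite{A07,A09} in order to dispense with such knowledge. He proved that they adapt to heteroscedastic noise for polynomially many histograms. For larger collections, he suggested pooling the models of comparable complexity. Arlot and Celisse \cite{AC11} explored the change-point case, mostly by simulation. The difficulty is circular: the noise is measured on residuals, and a large collection contains models whose residuals hide the noise that they fit. Residual-based bounds for general predictors, such as those of \cite{W25}, accordingly contain a term for the error of the pilot fit. To our knowledge, it was not known for which collections this difficulty can be overcome, by resampling or by any other method.

We answer this question for Gaussian noise. There is one evident obstruction. If an admissible noise can be almost interpolated by the collection, it may as well be a noiseless signal. We measure this by an index $\I$, and prove that it is the \emph{only} obstruction (Theorem~\ref{th:main}). Consider any finite collection arranged in $L$ nested layers, with $\ln L$ included in the complexities, and any class of covariances defined by a group invariance. Then the best constant in the Birg\'e--Massart inequality lies between $\I/2$ and an absolute multiple of $\max(1,\I)$, and a resampling penalty achieves the upper bound. The index can be computed (Sect.~\ref{sec:index}). For instance, it is at most $2$ for every collection when two independent replicates are observed, whatever their covariances.

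For histograms with independent errors, we also obtain explicit penalties for which each cell pays for its own noise level. Theorem~\ref{th:seg} treats Gaussian errors and segments of length at least two. Theorem~\ref{th:dict} treats sub-Gaussian errors with a small-ball property, and cells without isolated points in a graph of bounded degree. Neither makes any assumption on the signal or on the noise levels. All our results are non-asymptotic and concern the loss at the design points. The absolute constants are not optimized, and the leading constants are not one.

\section{A resampling penalty for large collections}\label{sec:algo}
We observe $Y=s+\xi\in\R^n$, where $s$ is unknown and $\xi$ is centered. The loss is the squared Euclidean norm, without normalization. We write $\Pi_F$ for the orthogonal projection on a subspace $F$, and $\|\Sigma\|$ for the operator norm of a matrix. The letters $C,C_0,c$ denote positive absolute constants, which may change from line to line.

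Let $(S_m)_{m\in\M}$ be a finite collection of subspaces, of dimensions $D_m$. Put $\sh_m=\Pi_{S_m}Y$ and $s_m=\Pi_{S_m}s$. The collection is arranged in layers $\emptyset\neq\M_1\subset\dots\subset\M_L=\M$, and $j(m)$ is the first layer containing $m$. Define
\[
U_j=\bigcup_{m\in\M_j}S_m,\qquad U=U_L,\qquad
\kappa_j=\max_{m\in\M_j}D_m+\ln\card(\M_j)+\ln(eL).
\]
What is known about the noise is described by a closed subgroup $G$ of the orthogonal group, containing $-\Id$. We denote by $\SG$ the set of covariance matrices that commute with all elements of $G$.

\begin{algo}[Resampling penalization by layers]\label{al:gen}\leavevmode
\begin{enumerate}
\item Let $W$ follow the Haar probability on $G$, and choose a constant $K$.
\item Let $\F_j$ be the set of sums of four models of $\M_j$, repetitions being allowed. For $r\in\R^n$, define
\[
N_j(r)^2=\E_W\Big[\max_{F\in\F_j}\|\Pi_{F+WF}\,r\|^2\Big].
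\]
\item Put $\pen(m)=K\,N_{j(m)}(Y-\sh_m)^2$.
\item Select
\begin{equation}\label{eq:mh}
\mh\in\arg\min_{m\in\M}\big\{\|Y-\sh_m\|^2+\pen(m)\big\}.
\end{equation}
\end{enumerate}
\end{algo}

\begin{remark}\leavevmode
\begin{enumerate}
\item Given weights with $\sum_m e^{-x_m}\le1$, as in \cite{BM01}, take as layers the distinct non-empty sets $\{m:D_m+x_m\le2^j\}$. Then $\kappa_{j(m)}\le C(D_m+x_m+1)+\ln L$, and $L$ is at most logarithmic in the largest value of $D_m+x_m$.
\item The maximum over $\F_j$ is expensive. We make no computational claim for Algorithm~\ref{al:gen}.
\end{enumerate}
\end{remark}

The functions $N_j$ are seminorms, non-decreasing in $j$, and
\begin{equation}\label{eq:N}
\|\Pi_Fr\|\le N_j(r)\le\|r\|\qquad(F\in\F_j).
\end{equation}
If $\xi\sim\mathcal N(0,\Sigma)$, then $\E\exp(\|\Pi_F\xi\|^2/(4\|\Sigma\|))\le2^{\dim(F)/2}$. By Jensen's inequality, $p$ subspaces of dimension at most $D$ therefore satisfy
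\begin{equation}\label{eq:max}
\E\max_{l\le p}\|\Pi_{F_l}\xi\|^2\le\|\Sigma\|\,(2D+4\ln p).
\end{equation}
Let $\Gamma_j(\Sigma)=\E[N_j(\xi)^2]$. We will use two variance terms:
\begin{equation}\label{eq:v}
v_j^{\max}(\Sigma)=\kappa_j\|\Sigma\|,\qquad
v_j^{\mathrm{id}}(\Sigma)=\Gamma_j(\Sigma)+\|\Sigma\|\ln(eL).
\end{equation}
The first is the Birg\'e--Massart term. The second depends on the whole covariance and may be much smaller. By \eqref{eq:max}, $v^{\mathrm{id}}_j\le16\,v^{\max}_j$.

\subsection*{Examples of resampling groups}
\begin{enumerate}
\item \emph{Sign changes.} The matrix $W$ is diagonal with Rademacher entries, as in the wild bootstrap \cite{Wu86}. The errors are independent, with arbitrary variances. Projecting on $F+WF$ amounts to splitting the sample at random in two parts and fitting $F$ separately on each.
\item \emph{Sign changes by blocks.} The blocks are independent, and each has an arbitrary covariance.
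\item \emph{Cyclic shifts}, together with $-\Id$. The noise is stationary on $\mathbb Z/n\mathbb Z$, with an arbitrary spectrum.
\item \emph{The whole orthogonal group.} The noise is white, with an unknown variance.
\end{enumerate}

\section{The case of histograms}\label{sec:histo}
Here $m$ is a partition of $\{1,\dots,n\}$, and $S_m$ consists of the vectors that are constant on each cell $\lambda\in m$. The errors are independent, with unknown scales $\sigma_i\ge0$. We write $\sigma_\lambda=\max_{i\in\lambda}\sigma_i$ and $\smax=\max_i\sigma_i$.

Suppose first that a layer consists of one partition $m$, without singletons, and that $G$ is the group of sign changes. On a cell where $W$ is not constant, $S_m+WS_m$ has one direction orthogonal to the constants, and its law is invariant under permutations. Hence, for $r=Y-\sh_m$,
\[
N_{j(m)}(r)^2=\sum_{\lambda\in m}\frac{1-2^{1-|\lambda|}}{|\lambda|-1}\sum_{i\in\lambda}r_i^2 .
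\]
This is the shape of the exchangeable resampling penalties of \cite{A07}: a sum of within-cell empirical variances. Among exponentially many partitions, some isolate short stretches on which the noise is large and nearly constant, and these variances do not register it. The next penalties correct this with the largest residuals of each cell. A stretch of hidden noise will then be paid for by the \emph{other} cells of the partition.

\begin{algo}[Cell-wise penalties]\label{al:his}
Choose $K$, and select $\mh$ by \eqref{eq:mh} with one of the following penalties.
\begin{enumerate}
\item[(a)] When the cells are intervals, $\pen(m)=K\sum_{\lambda\in m}P_\lambda(Y-\sh_m)$, where
\[
P_\lambda(r)=\min\Big(1,\frac{\ln n}{|\lambda|}\Big)\sum_{i\in\lambda}r_i^2+\max_{i\in\lambda}r_i^2 .
\]
\item[(b)] When the cells belong to a dictionary $\cC$, let $x=\max(1,\lceil\ln\card\cC\rceil)$ and $\pen(m)=K\sum_{\lambda\in m}T_\lambda(Y-\sh_m)$, where
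\[
T_\lambda(r)=\max_{J\subset\lambda,\ |J|\le x}\ \sum_{i\in J}r_i^2 .
\]
\end{enumerate}
\end{algo}

Both criteria are sums over cells. In (a), the contribution of an interval depends only on its length and on the sum, the sum of squares, the maximum and the minimum of its data. Dynamic programming thus minimizes the criterion over all segmentations without singletons in $O(n^2)$ operations. It also minimizes (b) in polynomial time over the recursive axis-parallel partitions of a grid of fixed dimension.

\section{Main results}\label{sec:main}
The three upper bounds start from the same inequality. Fix $m_0\in\M$, and put $t=s_{m_0}$, $b=\|s-t\|$ and $\widehat d=\sh_{\mh}-t$. Let $\chi\ge0$ be a random variable such that $\langle\xi,\widehat d\rangle\le\chi\|\widehat d\|$. By \eqref{eq:mh},
\[
\|\widehat d\|^2\le2\langle Y-t,\widehat d\rangle+\pen(m_0)-\pen(\mh),
\]
and $2\langle Y-t,\widehat d\rangle\le\|\widehat d\|^2/2+4b^2+4\chi^2$. Therefore
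\begin{equation}\label{eq:basic}
\|\sh_{\mh}-s\|^2\le18\,b^2+4\pen(m_0)+4\big(4\chi^2-\pen(\mh)\big).
\end{equation}

\subsection*{The price of an unknown covariance}
Let $v_j$ be either of the two terms in \eqref{eq:v}, and set
\[
B(s,\Sigma)=\min_{j\le L}\big\{\dist(s,U_j)^2+v_j(\Sigma)\big\}.
\]
When $\Sigma$ is known, a risk of at most $C\,B(s,\Sigma)$ can always be achieved. This is the argument of \cite{BM01}, recalled after the proof below. We define the \emph{interpolation index} by
\begin{equation}\label{eq:I}
\I=\sup_{s\in\R^n}\ \sup_{\Sigma\in\SG\setminus\{0\}}\
\frac{\tr\Sigma}{B(s,\Sigma)+\E\big[\dist(s+\xi,U)^2\big]},\qquad\xi\sim\mathcal N(0,\Sigma).
\end{equation}
It is at most $n$, and it depends only on the layers, on $G$ and on the choice of $v$. It is large when a simple signal, corrupted by a substantial admissible noise, typically remains close to one of the models.

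\begin{theorem}\label{th:main}
Consider any finite layered collection and any group $G$ as in Sect.~\ref{sec:algo}, and let $v=v^{\max}$ or $v=v^{\mathrm{id}}$. Assume that
\begin{enumerate}
\item[\textbf{(Ag)}] $\xi\sim\mathcal N(0,\Sigma)$ for an unknown $\Sigma\in\SG$.
\end{enumerate}
\begin{enumerate}
\item[(i)] If an estimator $\widetilde s$, of any kind, satisfies $\E\|\widetilde s-s\|^2\le P\,B(s,\Sigma)$ for all $s$ and all invertible $\Sigma\in\SG$, then $P\ge\I/2$.
\item[(ii)] If $K\ge C_0\max(1,\I)$, Algorithm~\ref{al:gen} satisfies, for all $s$ and all $\Sigma\in\SG$,
\[
\E\|\sh_{\mh}-s\|^2\le C\,K\,B(s,\Sigma).
\]
\end{enumerate}
Thus the infimum $P^\star$ of the achievable constants satisfies $\max(1,P^\star)\asymp\max(1,\I)$, up to absolute factors.
\end{theorem}

Part (i) moves variance from the noise to the signal, a classical device (see e.g.\ \cite{B04,V12}). Part (ii) rests on the following converse. If a layer can make the resampled residuals small, then its fit is nearly a linear function of the noise that commutes with $G$, and so it interpolates an admissible noise. We prove this with a three-point identity, in the spirit of the linearity test of \cite{BLR93} and of its Gaussian version in \cite{KM13}.

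\begin{lemma}\label{le:key}
Assume \textbf{(Ag)}. Let $k\le j$, $t\in U_k$ and $Z_j=\min_{u\in U_j}N_j(t+\xi-u)$. Then
\[
\Gamma_j(\Sigma)\le C\max(1,\I)\,\big(\E[Z_j^2]+v_k(\Sigma)\big).
\]
\end{lemma}

\begin{proof}
Write $\xi=\Sigma^{1/2}g$ with $g$ standard Gaussian, $\sigma^2=\|\Sigma\|$ and $\beta^2=\E[Z_j^2]$. For a random vector $X$, let $\|X\|_2^2=\E\|X\|^2$.

By \eqref{eq:N}, $N_j(u-t)=\|u-t\|$ for $u\in U_j$. The minimum defining $Z_j$ is therefore attained, at a point $\varphi(g)\in U_j$ that we choose measurably. Put
\[
d(g)=\varphi(g)-t,\qquad r(g)=\Sigma^{1/2}g-d(g).
\]
Then $\E[N_j(r(g))^2]=\beta^2$. Moreover $\|d(g)\|\le N_j(\xi)+Z_j\le2\|\xi\|$, so that $d$ is square integrable.

\emph{Step 1: a three-point identity.} Let $g,g',W$ be independent, with $g'$ standard Gaussian, and let $g''=(g+Wg')/\sqrt2$. Each of $g,g',g''$ is standard Gaussian and independent of $W$. Since $\Sigma^{1/2}$ commutes with $W$,
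\[
\Delta:=\sqrt2\,d(g'')-d(g)-Wd(g')=-\sqrt2\,r(g'')+r(g)+Wr(g').
\]
Let $F\in\F_j$ contain $t,\varphi(g),\varphi(g'),\varphi(g'')$. The first expression shows that $\Delta\in F+WF$. Projecting the second one on this space gives
\[
\|\Delta\|\le\sqrt2\,\|\Pi_{F+WF}\,r(g'')\|+\|\Pi_{F+WF}\,r(g)\|+\|\Pi_{F+W^{-1}F}\,r(g')\|.
\]
Bound each term by its maximum over $\F_j$. As $W^{-1}$ has the law of $W$, we get $\|\Delta\|_2\le(2+\sqrt2)\beta\le4\beta$.

\emph{Step 2: the fit is nearly linear and equivariant.} We work in the Hilbert space of square integrable maps $\R^n\to\R^n$ under the standard Gaussian measure. Let $d=\sum_{p\ge0}d_p$ be the expansion in Hermite polynomials of total degree $p$. The Ornstein--Uhlenbeck operator $(Td)(y)=\E\,d((y+g)/\sqrt2)$ multiplies $d_p$ by $2^{-p/2}$. The operator $(Ad)(y)=\E_W[W^{-1}d(Wy)]$ is the average of a unitary representation of $G$. It is thus an orthogonal projection, and it preserves each degree. Since $-\Id\in G$, we have $\E W=0$ and $Ad_0=0$. Conditioning gives
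\begin{gather*}
\E\langle d(g''),d(g)\rangle=\langle Td,d\rangle,\qquad
\E\langle d(g''),Wd(g')\rangle=\langle ATd,d\rangle,\\
\E\langle d(g),Wd(g')\rangle=0 .
\end{gather*}
Consequently,
\[
\|\Delta\|_2^2=\sum_{p\ge0}\Big[\big(4-2^{(3-p)/2}\big)\|d_p\|_2^2-2^{(3-p)/2}\|Ad_p\|_2^2\Big].
\]
The term $p=1$ equals $2\|d_1-Ad_1\|_2^2$. Every other term is at least $(4-2\sqrt2)\|d_p\|_2^2\ge\|d_p\|_2^2$. Now $(Ad_1)(y)=Hy$ for a matrix $H$ that commutes with $G$. We conclude that
\begin{equation}\label{eq:lin}
\|d(g)-Hg\|_2\le4\beta .
\end{equation}

\emph{Step 3: removing the large singular values.} Let $Q$ be the spectral projection of $H^\top H$ associated with the eigenvalues larger than $4\sigma^2$. It commutes with $G$, and $2\|\Sigma^{1/2}Qg\|_2\le\|HQg\|_2$. The vector $\widetilde g=(\Id-2Q)g$ is standard Gaussian, and
\[
w:=d(g)-d(\widetilde g)=2\Sigma^{1/2}Qg-r(g)+r(\widetilde g)
\]
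belongs to some $F\in\F_j$. Projecting on $F$ and using \eqref{eq:N}, we get $\|w\|_2\le\|HQg\|_2+2\beta$. On the other hand, \eqref{eq:lin} gives $\|w\|_2\ge2\|HQg\|_2-8\beta$. Hence $\|HQg\|_2\le10\beta$.

The Gaussian vector $\xi'=H(\Id-Q)g$ has a covariance $\Sigma'\in\SG$ with $\|\Sigma'\|\le4\sigma^2$. It satisfies
\begin{equation}\label{eq:xiprime}
\|d(g)-\xi'\|_2\le14\beta,\qquad\E[N_j(\xi-\xi')^2]\le(15\beta)^2 .
\end{equation}

\emph{Step 4: the noise $\xi'$ is interpolated.} Since $t+d(g)\in U$, we have $\E[\dist(t+\xi',U)^2]\le(14\beta)^2$. Moreover,
\[
B(t,\Sigma')\le v_k(\Sigma')\le C\big(v_k(\Sigma)+\beta^2\big).
\]
This is clear for $v^{\max}$. For $v^{\mathrm{id}}$, note that $N_k\le N_j$ and \eqref{eq:xiprime} imply $\Gamma_k(\Sigma')^{1/2}\le\Gamma_k(\Sigma)^{1/2}+15\beta$. Definition \eqref{eq:I} now yields $\tr\Sigma'\le C\,\I\,(v_k(\Sigma)+\beta^2)$. Finally, \eqref{eq:N} and \eqref{eq:xiprime} give $\Gamma_j(\Sigma)^{1/2}\le15\beta+(\tr\Sigma')^{1/2}$.
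\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Fix $s$ and $\Sigma\in\SG$. Let $Y=s+\xi+\delta g$, where $\xi\sim\mathcal N(0,\Sigma)$, $g$ is an independent standard Gaussian vector and $\delta>0$. We may regard $s$ as the signal, with covariance $\Sigma+\delta^2\Id$. Conditionally on $\xi$, we may also regard $s+\xi$ as the signal, with covariance $\delta^2\Id$. Thus
\begin{align*}
\tr\Sigma&\le2\,\E\|\widetilde s-s\|^2+2\,\E\|\widetilde s-s-\xi\|^2\\
&\le2P\big(B(s,\Sigma+\delta^2\Id)+\E[\dist(s+\xi,U)^2]+16\kappa_L\delta^2\big).
\end{align*}
It remains to let $\delta\to0$.

(ii) Write $\I_+=\max(1,\I)$. Choose $k$ and $m_0\in\M_k$ such that $B(s,\Sigma)=b^2+v_k(\Sigma)$, with the notation of \eqref{eq:basic}. By \eqref{eq:N}, we may take $\chi=N_{\max(j(\mh),k)}(\xi)$. Since $Y-\sh_{m_0}=(s-t)+\xi-\Pi_{S_{m_0}}\xi$,
\[
\E\pen(m_0)\le K\,\E\big[(b+2N_k(\xi))^2\big]\le C\,K\,B(s,\Sigma).
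\]
For $j\ge k$, define $Z_j$ as in Lemma~\ref{le:key}. Both $Z_j$ and $N_j(\xi)$ are $\|\Sigma\|^{1/2}$-Lipschitz functions of a standard Gaussian vector. Each thus deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\|\Sigma\|)}$ \cite[Theorem~5.6]{BLM13}. The largest of these (at most $2L$) absolute deviations, denoted by $\Omega$, satisfies
\[
\E[\Omega^2]\le C\|\Sigma\|\ln(eL)\le Cv_k(\Sigma).
\]
We have $N_j(\xi)\le\Gamma_j(\Sigma)^{1/2}+\Omega$ and $\E[Z_j^2]\le2Z_j^2+2\Omega^2+C\|\Sigma\|$. By Lemma~\ref{le:key}, simultaneously for all $j\ge k$,
\[
N_j(\xi)^2\le C\,\I_+\big(Z_j^2+\Omega^2+v_k(\Sigma)\big).
\]
If $j=j(\mh)\ge k$, then $Z_j\le N_j(Y-\sh_{\mh})+b$. So, for $C_0$ large enough and whatever the value of $j(\mh)$,
\[
4\chi^2-\pen(\mh)\le4N_k(\xi)^2+C\,\I_+\big(b^2+\Omega^2+v_k(\Sigma)\big).
\]
Take expectations in \eqref{eq:basic}.
\end{proof}

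When $\Sigma$ is known, the penalty $8\Gamma_{j(m)}(\Sigma)$ gives $4\chi^2-\pen(\mh)\le8\Gamma_k(\Sigma)+8\Omega^2$, hence a risk of at most $C\,B(s,\Sigma)$. The factor $\max(1,\I)$ is therefore entirely due to the ignorance of $\Sigma$.

\subsection*{Change-points with arbitrary variances}
The term $v^{\max}$ charges every cell of a histogram with the largest variance in the sample. The next result charges each segment with its own noise level.

\begin{theorem}\label{th:seg}
Let $n\ge2$, and let $\M$ be any non-empty set of partitions of $\{1,\dots,n\}$ into intervals of at least two points. Assume that
\begin{enumerate}
\item[\textbf{(Ah)}] $\xi_i=\sigma_ig_i$, where the $g_i$ are independent standard Gaussian variables and the $\sigma_i\ge0$ are arbitrary.
\end{enumerate}
If $K\ge C_0$, Algorithm~\ref{al:his}(a) satisfies, for every $s$,
\begin{equation}\label{eq:seg}
\E\|\sh_{\mh}-s\|^2\le C\,K\min_{m\in\M}\Big\{\|s-s_m\|^2+\ln(n)\sum_{\lambda\in m}\sigma_\lambda^2\Big\}.
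\end{equation}
\end{theorem}

The logarithm is needed even for a known constant variance, since the minimax risk for $D\ge3$ segments is of order $\sigma^2D\ln(en/D)$ \cite{GHZ20}. The restriction to two points is needed too. Suppose that an estimator satisfies \eqref{eq:seg} for the set of all segmentations, with a constant $P$ in place of $CK$. Taking $\sigma=0$ shows that it returns $Y$. Taking $s=0$ and $\sigma_i=1$ then gives $P\ge n/\ln n$.

The analysis, but not the algorithm, uses differences of neighbouring observations, as in variance estimation \cite{R84}. Given a graph of maximal degree at most $q$ on $\{1,\dots,n\}$, put
\[
\zeta_i=\min_{l\sim i}|Y_i-Y_l|.
\]
Here the graph is the path, and $q=2$. If $r=Y-u$, and $u_i=u_l$ for a neighbour $l=l(i)$ of $i$, then
\begin{equation}\label{eq:zeta}
\zeta_i^2\le2r_i^2+2r_{l(i)}^2 .
\end{equation}
A vertex can serve as $l(i)$ at most $q$ times. We may assume that $\smax>0$, since otherwise $\chi=0$ in \eqref{eq:basic}. Let $\tau_j=2^{-j}\smax$ for $j\ge0$. We say that $i$ has \emph{level} $j$ when $\tau_{j+1}<\sigma_i\le\tau_j$, and we then write $\tau(i)=\tau_j$.

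A set $A\subset\{1,\dots,n\}$ cuts its complement into $|A|+1$ intervals, possibly empty, which we call its gaps. Let $S(A)$ be the sum over these gaps of $\max\zeta_i^2$, an empty maximum being $0$. The next lemma says that no choice of $A$ can collect much more noise than the differences reveal.

\begin{lemma}\label{le:gaps}
Under \textbf{(Ah)}, there is a random variable $\Omega$ with $\E\Omega\le C\smax^2$ such that, for all $A\subset\{1,\dots,n\}$,
\[
\sum_{i\in A}\xi_i^2\le C\Big(\sum_{i\in A}\zeta_i^2+S(A)\Big)+\Omega .
\]
\end{lemma}

\begin{proof}
We treat the two parities separately, and discard the indices with $\sigma_i=0$. Restricting both $A$ and the sequence $(\zeta_i)$ to a subset of indices does not increase $S(A)$. Conditionally on the errors of the other parity, the pairs $(g_i,\zeta_i)$ are independent. The event $\{\zeta_i\le u\sigma_i\}$ confines $g_i$ to a set of Lebesgue measure at most $4u$, so that its probability is at most $\mathbb P(|g_i|\le2u)$. Hence $\zeta_i/\tau(i)$ stochastically dominates $|g_i|/4$.

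\emph{Step 1: blocks.} Let $A_j$ be the set of points of $A$ with level at most $j$, and $A_{-1}=\emptyset$. When passing from $A_{j-1}$ to $A_j$, a gap that receives $k$ new points is cut into $k+1$ subgaps. Mark one subgap where $\max\zeta_i^2$ is largest. Attach each new point $l$ to its adjacent subgap on the side opposite to the marked one. The \emph{block} of $l$ consists of $l$ and of the points of level $j$ in that subgap. Blocks are disjoint. Let $n_l\ge1$ be the size of the block, and $M_l$ the maximum of $\zeta_i^2$ on it.

The maximum over an old gap is at most the maximum over its marked subgap plus the sum of $\zeta_l^2$ over its new points. So the maxima over the unmarked subgaps add up to at most $S(A_j)-S(A_{j-1})+\sum_{l\in A_j\setminus A_{j-1}}\zeta_l^2$. Summing over $j$, we obtain
\begin{equation}\label{eq:blocks}
\sum_{l\in A}M_l\le S(A)+2\sum_{l\in A}\zeta_l^2 .
\end{equation}

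\emph{Step 2: counting.} A \emph{$j$-configuration} is a family of points and blocks of levels at most $j$, obtained as above from some set $A$ and some arbitrary choice of marks. These configurations form a deterministic finite set. Given $A_{j-1}$, the points and blocks of level $j$ are determined by $2(|A_{j-1}|+1)$ finite sequences of block sizes, one from each end of each gap.

Give a block of size $p$ the weight $1/(4p^2)$. As $\sum_p1/(4p^2)<1/2$, the total product weight of all finite sequences of sizes is at most $2$. Put
\[
c_l=\ln(4n_l^2),\qquad\ell_j=\sum_{l\in A_j}c_l+\ln(4)\sum_{i=0}^j\big(|A_{i-1}|+1\big).
\]
By induction on $j$, the sum of $e^{-\ell_j}$ over the $j$-configurations is at most $1$. Summing geometric series and using $c_l\ge\ln4$, we also get
\begin{equation}\label{eq:code}
\sum_j\tau_j^2\ell_j\le\frac43\sum_{l\in A}\tau(l)^2\Big(c_l+\frac{\ln4}3\Big)+\frac{16\ln 4}9\smax^2
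\le2\sum_{l\in A}\tau(l)^2c_l+3\smax^2 .
\end{equation}

\emph{Step 3: exponential moments.} Let $\phi_p(a)=\E\exp(-a\max_{i\le p}g_i^2)$, for $p$ independent standard Gaussian variables. For each $p$, it tends to $0$ as $a\to\infty$. For $p$ large, comparing the maximum with $\ln p$ gives $\phi_p(a)\le p^{-a}+\exp(-p^{1/3})$. Thus $\sup_pp^8\phi_p(a)\to0$ as $a\to\infty$.

Recall that $\E e^{g_l^2/4}=\sqrt2$. By the Cauchy--Schwarz inequality and the stochastic domination above, there is an absolute constant $K_1$ such that every fixed block of level $j$ satisfies
\[
\E\exp\big(g_l^2/8-K_1M_l/\tau_j^2+2c_l\big)\le1 .
\]
Let $X_j$ be the maximum, over the $j$-configurations, of
\[
\sum_{l\in A_j\setminus A_{j-1}}\big(g_l^2/8-K_1M_l/\tau_j^2+2c_l\big)-\ell_j .
\]
Disjoint blocks are independent, so $\E e^{X_j}\le1$ and $\E X_j\le0$. Multiply by $\tau_j^2$, sum up to the last level, and use \eqref{eq:code}. For every $A$, this gives
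\[
\frac18\sum_{l\in A}\xi_l^2\le K_1\sum_{l\in A}M_l+3\smax^2+\sum_j\tau_j^2X_j .
\]
The lemma follows from \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seg}]
Fix $m_0\in\M$, and let $V=\ln(n)\sum_{\lambda\in m_0}\sigma_\lambda^2$, so that $\smax^2\le CV$. Write $r=Y-\sh_{\mh}$, and $\bar\xi_J$ for the mean of $\xi$ on $J$. In \eqref{eq:basic} we take $\chi^2=\sum_J|J|\bar\xi_J^{\,2}$, where $J$ ranges over the non-empty intersections $\mu\cap\lambda$ with $\mu\in\mh$ and $\lambda\in m_0$. These are of three kinds.

\begin{enumerate}
\item $J\ne\mu$. Then $J$ is an initial or a final part of $\lambda$, and each $\lambda$ contains at most two such sets. By \eqref{eq:max}, applied on each $\lambda$, their total contribution has expectation at most $CV$.

\item $J=\mu$ and $|\mu|\ge12\ln n$. Condition on $(|\xi_i|)_i$ and apply Hoeffding's inequality. Outside an event $\mathcal E$ of conditional probability at most $2/n$, all intervals satisfy $(\sum_\mu\xi_i)^2\le6\ln(n)\sum_\mu\xi_i^2$. Since $t$ is constant on $\mu$, this implies
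\[
|\mu|\bar\xi_\mu^{\,2}\le\frac{12\ln n}{|\mu|}\sum_{i\in\mu}(\xi_i-\bar\xi_\mu)^2\le24P_\mu(r)+2\sum_{i\in\mu}(s_i-t_i)^2 .
\]
On $\mathcal E$ we bound the total contribution by $\|\xi\|^2$, and $\E[\|\xi\|^2\one_{\mathcal E}]\le2\smax^2$.

\item $J=\mu$ and $|\mu|<12\ln n$. The total contribution is at most $\sum_{i\in A}\xi_i^2$, where $A$ is the union of all cells of $\mh$ with fewer than $12\ln n$ points. By \eqref{eq:zeta}, $\sum_{i\in\mu}\zeta_i^2\le72P_\mu(r)$ on these cells, and $\max_{i\in\mu}\zeta_i^2\le4P_\mu(r)$ on the others. The gaps of $A$ are unions of the latter cells. Lemma~\ref{le:gaps} thus bounds the contribution by $C\sum_{\mu\in\mh}P_\mu(r)+\Omega$.
\end{enumerate}

For $C_0$ large enough, we obtain $\E[4\chi^2-\pen(\mh)]\le C(b^2+V)$. Finally,
\[
P_\lambda(Y-\sh_{m_0})\le2P_\lambda(\xi)+4\sum_{i\in\lambda}(s-\sh_{m_0})_i^2 ,
\]
and $\E P_\lambda(\xi)\le C\sigma_\lambda^2\ln n$. Hence $\E\pen(m_0)\le CK(b^2+V)$, and \eqref{eq:basic} concludes the proof.
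\end{proof}

\subsection*{General partitions and non-Gaussian errors}
We now consider any dictionary $\cC$ of subsets of a graph with maximal degree at most $q\ge1$.

\begin{theorem}\label{th:dict}
Let $\M$ be any non-empty set of partitions with cells in $\cC$. Let $\xi_i=\sigma_i\eta_i$, with arbitrary $\sigma_i\ge0$ and independent $\eta_i$. Assume the following:
\begin{enumerate}
\item[\textbf{(Ac)}] Every point of every cell has a neighbour in that cell.
\item[\textbf{(As)}] $\E e^{u\eta_i}\le e^{u^2/2}$ for all $u\in\R$ and all $i$.
\item[\textbf{(Ad)}] For some $\rho\in(0,1]$, $\mathbb P(|\eta_i-z|\le\rho)\le1/(2q)$ for all $z\in\R$ and all $i$.
\end{enumerate}
If $K\ge C_0q^2/\rho^2$, Algorithm~\ref{al:his}(b) satisfies, for every $s$,
\begin{equation}\label{eq:dict}
\E\|\sh_{\mh}-s\|^2\le C\,K\min_{m\in\M}\Big\{\|s-s_m\|^2+\sum_{\lambda\in m}\sigma_\lambda^2\big(1+\E T_\lambda(\eta)\big)\Big\}.
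\end{equation}
Here $\E T_\lambda(\eta)\le a^2x$ if $|\eta_i|\le a$ for all $i$, and $\E T_\lambda(\eta)\le Cx\ln(e+|\lambda|/x)$ in general.
\end{theorem}

\begin{proof}
Fix $m_0$. For $\mu\in\cC$, let $E_\mu$ be the span of $\one_\mu$ and $t\one_\mu$. In \eqref{eq:basic} we may take $\chi^2=\sum_{\mu\in\mh}\|\Pi_{E_\mu}\xi\|^2$. Define $\theta_\mu\ge0$ by $\rho^2x\theta_\mu^2=T_\mu(\zeta)$. By \textbf{(Ac)} and \eqref{eq:zeta},
\begin{equation}\label{eq:theta}
x\theta_\mu^2\le2(q+1)\rho^{-2}\,T_\mu(Y-\sh_{\mh})\qquad(\mu\in\mh).
\end{equation}
Call a point $i\in\mu\in\mh$ \emph{high} if $\sigma_i>0$ and $\tau(i)>2\theta_\mu$, and \emph{low} otherwise. We split $\xi=\xi^{\mathrm{low}}+\xi^{\mathrm{high}}$ accordingly. We use that any variable satisfying \textbf{(As)} also satisfies $\E e^{\eta^2/4}\le\sqrt2$.

\emph{Low points.} Let $\xi^{(j)}=(\xi_i\one_{\sigma_i\le\tau_j})_i$ and $Q_{\mu,j}=\|\Pi_{E_\mu}\xi^{(j)}\|^2/(8\tau_j^2)$. Since $\dim E_\mu\le2$, the Cauchy--Schwarz inequality gives $\E e^{Q_{\mu,j}}\le\sqrt2$. On $\mu$, the vector $\xi^{\mathrm{low}}$ is zero or equals $\xi^{(j)}$ for some $j$ with $\tau_j\le2\theta_\mu$. As $Q\le x+e^{Q-x}$,
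\[
\sum_{\mu\in\mh}\|\Pi_{E_\mu}\xi^{\mathrm{low}}\|^2\le32x\sum_{\mu\in\mh}\theta_\mu^2+8\sum_j\sum_{\mu\in\cC}\tau_j^2e^{Q_{\mu,j}-x}.
\]
The last term has expectation at most $C\smax^2$.

\emph{High points.} Let $R_i=\one_{\zeta_i>\rho\sigma_i}$. By \textbf{(Ad)}, if $\sigma_i>0$, then $R_i=1$ with probability at least $1/2$ conditionally on the other errors. By the Cauchy--Schwarz inequality, the conditional expectation of $\exp(\eta_i^2/8-R_i/2)$ is at most $(\sqrt2(1+e^{-1})/2)^{1/2}<1$.

Colour the graph properly with $q+1$ colours, and let $V_{j,k}$ be the set of points with level $j$ and colour $k$. The pairs $(\eta_i,R_i)$ of one colour are independent conditionally on the other colours. Hence
\[
X_{j,k}=\max_{\cA\subset\cC}\Big\{\sum_{i\in V_{j,k}\setminus\bigcup\cA}\big(\eta_i^2/8-R_i/2\big)-x|\cA|\Big\}
\]
satisfies $\E e^{X_{j,k}}\le(1+e^{-x})^{\card\cC}\le e$, so that $\E X_{j,k}\le1$. The high points of level $j$ are exactly the points of level $j$ outside the cells of $\cA_j=\{\mu\in\mh:2\theta_\mu\ge\tau_j\}$. Therefore
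\[
\|\xi^{\mathrm{high}}\|^2\le4\sum_{i\text{ high}}\tau(i)^2R_i+8(q+1)x\sum_j\tau_j^2|\cA_j|+8\sum_{j,k}\tau_j^2X_{j,k}.
\]
A geometric sum gives $\sum_j\tau_j^2|\cA_j|\le6\sum_{\mu\in\mh}\theta_\mu^2$. A high point of $\mu$ with $R_i=1$ has $\zeta_i>\rho\theta_\mu$. By the definition of $\theta_\mu$, there are fewer than $x$ such points. Their $\tau(i)^2$ thus add up to at most $4\rho^{-2}T_\mu(\zeta)=4x\theta_\mu^2$.

Altogether, $\chi^2\le Cqx\sum_{\mu\in\mh}\theta_\mu^2+\Omega$ with $\E\Omega\le Cq\smax^2$. By \eqref{eq:theta} and the choice of $K$, we get $\E[4\chi^2-\pen(\mh)]\le Cq\smax^2$. Moreover,
\[
\E\pen(m_0)\le2K\Big(b^2+\sum_{\lambda\in m_0}\sigma_\lambda^2\big(1+\E T_\lambda(\eta)\big)\Big),
\]
and \eqref{eq:dict} follows from \eqref{eq:basic}. For the last claim, $\E T_\lambda(\eta)\le x$ if $|\lambda|\le x$. Otherwise, convexity gives $\E\exp(T_\lambda(\eta)/(4x))\le\sqrt2|\lambda|/x$.
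\end{proof}

For bounded errors, each cell thus costs a multiple of $\sigma_\lambda^2\ln\card\cC$. This covers all partitions of a grid of fixed dimension into rectangles of at least two pixels, with $x$ of order $\ln n$. For Gaussian errors, \eqref{eq:dict} has one more logarithm than \eqref{eq:seg}. We do not know whether it can be removed for every dictionary.

Assumption \textbf{(Ad)} cannot simply be dropped. Take these rectangles on a $5\times w$ grid, and let $s$ have the values $1,1,0,-1,-1$ on the five rows. Put Rademacher errors on the middle row and no noise elsewhere. Then $Y$ is itself a histogram, on vertical cells of two or three pixels. An estimator satisfying \eqref{eq:dict} when $\sigma=0$ must return $Y$. Its loss is $w$, whereas the minimum in \eqref{eq:dict} is $O(\ln w)$.

\section{Computing the interpolation index}\label{sec:index}
Theorem~\ref{th:main} reduces the statistical question to an estimate of the distance between a Gaussian vector and $U$. We first give three situations in which the ignorance of the noise costs only a constant.

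\begin{proposition}\label{pr:index}
The following bounds hold for both choices of $v$.
\begin{enumerate}
\item[(a)] \emph{Replicates.} Split the coordinates into $V\ge2$ blocks of equal size, and let $G$ change signs by blocks. If every vector of $U$ has $V$ identical blocks, then $\I\le V/(V-1)$.
\item[(b)] \emph{Histograms.} Let $G$ be the group of sign changes, and fix a graph of maximal degree at most $q\ge1$. Assume that, for each $u\in U$, at most $h$ vertices $i$ have no neighbour $l$ with $u_l=u_i$. Then, for all $s$ and $\Sigma\in\SG$,
\begin{equation}\label{eq:graph}
\tr\Sigma\le10q^2(q+1)\,\E[\dist(s+\xi,U)^2]+5h\|\Sigma\|.
\end{equation}
In particular, $\I\le10q^2(q+1)$ when $h=0$.
\item[(c)] \emph{Spread models.} Let $G$ be the group of sign changes, and $a,\theta\in(0,1]$. Assume that $\|d\one_{A^c}\|\ge a\|d\|$ whenever $d\in U-U$ and $|A|\le\theta n$. If $\kappa_L\le a^2\theta n/32$, then $\I\le32/a^2$.
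\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\Pi$ project on the vectors with identical blocks. Since $\Sigma$ is block diagonal, $\tr(\Pi\Sigma)=\tr(\Sigma)/V$. So $\E[\dist(s+\xi,U)^2]\ge(1-1/V)\tr\Sigma$.

(b) Conditionally on the other errors, $\mathbb P(\zeta_i<\sigma_i/q)\le2/\sqrt{2\pi}<4/5$. Hence $\E\sum_i\min(\zeta_i^2,\sigma_i^2/q^2)\ge\tr(\Sigma)/(5q^2)$. By \eqref{eq:zeta}, the sum inside the expectation is at most $2(q+1)\dist(Y,U)^2+h\|\Sigma\|/q^2$.

(c) Let $A=\{i:\sigma_i^2>\tr(\Sigma)/(\theta n)\}$, so that $|A|\le\theta n$. Let $u$ and $u'$ be points of $U$ nearest to $s$ and to $s+\xi$. Put $d=u'-u$ and $e=\xi-d$, so that $\|e\|\le\dist(s,U)+\dist(s+\xi,U)$. The vector $d\one_{A^c}$ lies in one of the spaces $F=(S_m+S_{m'})\one_{A^c}$. Therefore
\[
a\big(\|\xi\|-\|e\|\big)\le\|d\one_{A^c}\|\le\max_F\|\Pi_F(\xi\one_{A^c})\|+\|e\|.
\]
By \eqref{eq:max}, the maximum has second moment at most $8\kappa_L\tr(\Sigma)/(\theta n)\le a^2\tr(\Sigma)/4$. Taking $L^2$ norms gives $\tr\Sigma\le16a^{-2}\E\|e\|^2$, and $\dist(s,U)^2\le B(s,\Sigma)$.
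\end{proof}

In (a), the models and the covariances of the replicates are arbitrary. In variable selection, the assumption of (c) is a small-ball property of the sparse combinations of the columns of the design. We end with a single collection whose price takes three different orders, according to what is known about the noise.

\begin{proposition}\label{pr:cp}
Let $\M$ be the set of all segmentations with at most $D\le n/10$ intervals, singletons included. Let $\M_j$ contain those with at most $2^{j-1}$ intervals, for $j\le L=1+\lceil\log_2D\rceil$, so that $\kappa_1=2+\ln L$. For $v=v^{\max}$, and up to absolute factors,
\[
\max(1,\I)\asymp
\begin{cases}
1&\text{for white noise of unknown variance,}\\
(1+D/\kappa_1)^{2/3}&\text{for stationary noise on }\mathbb Z/n\mathbb Z,\\
1+D/\kappa_1&\text{for independent errors of arbitrary variances.}
\end{cases}
\]
\end{proposition}

\begin{proof}
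We have $B(s,\Sigma)\ge\kappa_1\|\Sigma\|$, with equality at $s=0$. Apply \eqref{eq:graph} with $q=2$ and $h=D$. For independent errors it gives $\I\le120+5D/\kappa_1$. For white noise, $5D\|\Sigma\|\le\tr(\Sigma)/2$, and it gives $\I\le240$. A standard noise on the first $D-1$ coordinates belongs to $U$, so that $\I\ge(D-1)/\kappa_1$ for independent errors.

In the stationary case, normalize $\|\Sigma\|=1$. Let $\gamma_f\in[0,1]$ be the eigenvalue at frequency $f$, for $-n/2<f\le n/2$. With indices taken modulo $n$,
\[
w(h):=n\,\E[(\xi_i-\xi_{i+h})^2]=4\sum_f\gamma_f\sin^2(\pi fh/n).
\]
For the lower bound we may assume that $D\ge\kappa_1$. Take $s=0$ and $\gamma_f=\one_{|f|\le k}$, where $k=\lfloor(\kappa_1D^2)^{1/3}\rfloor$. Using $D$ intervals of length at most $2n/D$, we get
\[
\E[\dist(\xi,U)^2]\le\max_{h\le2n/D}w(h)\le Ck^3/D^2\le C\kappa_1 .
\]
Hence $\I\ge ck/\kappa_1\ge c(D/\kappa_1)^{2/3}$.

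For the upper bound, let $k=\tr\Sigma$. We may assume that $k\ge4$. At least half of the trace then comes from frequencies $|f|\ge k/8$. Let $\ell=\lfloor n/(10D)\rfloor$. We use the elementary inequality
\[
\frac1\ell\sum_{h=1}^\ell\sin^2(hz)\ge c\min(1,\ell^2z^2)\qquad(|z|\le\pi/2).
\]
It provides some $h\le\ell$ with $w(h)\ge ck\min(1,k^2/D^2)$. Whatever $s$ is, each $(Y_i-Y_{i+h})^2$ exceeds $w(h)/(4n)$ with probability at least $3/5$. For $u\in U$, at most $Dh\le n/10$ indices have $u_i\ne u_{i+h}$. The sum of $(Y_i-Y_{i+h})^2$ over the other indices is at most $4\|Y-u\|^2$. It follows that $\E[\dist(Y,U)^2]\ge w(h)/32$. The ratio in \eqref{eq:I} is thus at most
\[
\frac{Ck}{\kappa_1+k\min(1,k^2/D^2)}\le C\,(1+D/\kappa_1)^{2/3}.\qedhere
\]
\end{proof}

\end{document}
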